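# Gaussian Variational Estimation of the Exploratory M2PL Model Needs Full Covariances When the Trait Covariance Is Fixed

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian variational EM (GVEM) algorithm fits the multidimensional two-parameter logistic (M2PL) model by giving each examinee a normal approximation with a full $K\times K$ covariance matrix. These matrices dominate its cost, and we determine how far they can be simplified. We take $K$ known, lengthen the test by parallel copies of a fixed form, and let the sample size lie between the test length and a power of it. The estimators are global maximizers under a slowly growing bound on the item parameters. When the trait covariance is fixed at the identity, a closed cone of covariance matrices gives consistent loadings for every form if and only if it contains all positive definite matrices. Every such cone nevertheless recovers the product of traits and loadings, which is the quantity covered by the original GVEM theory. For diagonal covariances and between-item tests, we compute the limiting attenuation of small factor correlations: with parallel subtests, less than half of the correlation remains. Estimating the trait covariance, although redundant in the model, restores consistency and allows closed-form sweeps that are cheaper by a factor of order $K$.

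**Keywords:** Multidimensional IRT, Variational Inference, Mean-Field Approximation, Inconsistency

## 1 Introduction

Exploratory item factor analysis is used to learn which traits a test measures and how those traits are related. Its standard model for binary items is the M2PL model. Examinee $i=1,\dots,N$ has a trait vector $\theta_i\sim N(0,I_K)$ and answers items $j=1,\dots,J$ independently given $\theta_i$, with

$$P(Y_{ij}=1\mid\theta_i)=\sigma(\alpha_j^\top\theta_i-b_j),\qquad \sigma(x)=\frac{e^x}{1+e^x}. \tag{1}$$

The loading matrix $A$, with rows $\alpha_j^\top$, is defined only up to an orthogonal transformation. Factor correlations are obtained afterwards by an oblique rotation.

The GVEM algorithm of Cho, Wang, Zhang, and Xu (2021) avoids the $K$-dimensional integrals in the likelihood. It approximates each posterior by $N(\mu_i,\Sigma_i)$ and applies the quadratic bound of Jaakkola and Jordan (2000). Their Theorem 1 shows that $\Theta A^\top$, the product of the trait and loading matrices, is recovered as $N,J\to\infty$. Ma, Ouyang, Wang, and Xu (2024) observed bias in the discriminations in simulations and reduced it by importance weighting. For marginal maximum likelihood, Cui and Xu (2026) proved that the item parameters themselves are recovered up to rotation. They also showed that the likelihood is nearly flat along linear transformations of the loadings.

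Because each $\Sigma_i$ is full, a GVEM sweep takes order $NJK^2$ operations. Diagonal covariances, as used by Wu et al. (2020) and Urban and Bauer (2021), reduce this to order $NJK$. Cho et al. object to such independence assumptions when the traits are correlated, but do not analyze their effect. There are two reasons to expect the effect to vanish. In the linear factor model, a rotation makes the posterior covariance diagonal, so nothing is lost (Lucas, Tucker, Grosse, & Norouzi, 2019). Also, variational estimators are often consistent once each latent variable is well measured (Hall, Ormerod, & Wand, 2011; Bickel, Choi, Chang, & Zhang, 2013).

Other work points the opposite way. Variational estimates are drawn toward parameters at which the bound is tight (Ilin & Valpola, 2005; Turner & Sahani, 2011), and they can be inconsistent when the data per subject are limited (Westling & McCormick, 2019). Closest to our work, Reizinger et al. (2022), building on Rolínek, Zietlow, and Martius (2019) and Kumar and Poole (2020), studied autoencoders with diagonal covariances and vanishing noise. They showed that the bound tends to the log-likelihood minus a penalty on non-orthogonal decoder Jacobians. The function $g$ below is the analogue of their penalty for a general covariance family. These results do not give the limit of the estimator in (1), or say which families are consistent.

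We answer both questions for fixed $K$ and for tests lengthened by parallel forms, with $N$ between $J$ and a power of $J$. Our main result is that, with the trait covariance fixed at $I_K$, every proper closed cone of covariances is inconsistent for some correctly specified test. This includes diagonal, block, banded and low-rank-plus-diagonal structures, and even a single forced zero. The error does not affect $\Theta A^\top$, so a theorem about that product cannot detect it.

Section 2 defines the estimators. Section 3 gives their limits, the impossibility theorem and explicit results for diagonal covariances. Section 4 shows that freeing the trait covariance removes the obstruction, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Material that follows the references.

## 2 Gaussian Variational Estimation with Restricted Covariances

Let $\lambda(x)=\log\{2\cosh(x/2)\}$, so that $\ell(y,x)=(y-\tfrac12)x-\lambda(x)$ is the log-probability of response $y$ at logit $x$. Under $q_i=N(\mu_i,\Sigma_i)$, the logit of item $j$ has mean $m_{ij}=\alpha_j^\top\mu_i-b_j$ and variance $s_{ij}=\alpha_j^\top\Sigma_i\alpha_j$. The variational lower bound is

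$$\mathcal L=\sum_{i,j}\{\ell(Y_{ij},m_{ij})-V(m_{ij},s_{ij})\}-\sum_i KL_i, \tag{2}$$

where $KL_i=\tfrac12(\|\mu_i\|^2+\operatorname{tr}\Sigma_i-\log\det\Sigma_i-K)$. We treat two choices of $V$, each with a curvature function $\kappa(x)=2\,\partial_sV(x,0)$.

- The GVEM bound, after its local parameters $\xi_{ij}$ are optimized, has $V(m,s)=\lambda(\sqrt{m^2+s})-\lambda(m)$ and $\kappa(x)=\tanh(x/2)/(2x)$.
- The exact Gaussian bound has $V(m,s)=E\lambda(m+\sqrt s\,Z)-\lambda(m)$ with $Z\sim N(0,1)$, and $\kappa=\lambda''$.

All four theorems hold for both bounds.

A *covariance family* is a nonempty set $\mathcal S$ of positive definite $K\times K$ matrices that is closed under multiplication by positive scalars and is relatively closed among the positive definite matrices. The *$\mathcal S$-estimator* is any maximizer of (2) subject to

$$\mu_i\in\mathbb R^K,\qquad \Sigma_i\in\mathcal S,\qquad \|(\alpha_j,b_j)\|\le\log J. \tag{3}$$

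A maximizer exists because the first sum in (2) is nonpositive and $KL_i$ has compact sublevel sets. Exploratory GVEM uses the *full family* of all positive definite matrices.

A star denotes a true value. A *form* is a finite list of items $(\alpha_j^*,b_j^*)$, $j=1,\dots,n$, possibly with repetitions, whose discriminations span $\mathbb R^K$. We take $K\ge2$ fixed and known, let $J\to\infty$, and assume the following.

**(A1).** The data follow (1) with independent examinees, and the test consists of $J/n$ copies of a fixed form.

**(A2).** $J\le N\le J^{c_0}$ for a constant $c_0$.

Throughout, $O$ denotes an orthogonal matrix. An estimator is *consistent* if

$$\min_O\max_j\big(\|\hat\alpha_j-O^\top\alpha_j^*\|+|\hat b_j-b_j^*|\big)\to0$$

in probability. It is *strongly inconsistent* if, for some $c>0$,

$$P\Big(\min_O J^{-1}\|\hat A-A^*O\|_F^2\ge c\Big)\to1.$$

No later rotation can remove such an error, since orthogonal and oblique rotations both preserve the fitted covariance matrix $\hat A\hat A^\top$ of the logits.

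## 3 Estimation with the Trait Covariance Fixed

### 3.1 The Limit of the Estimator

Define the curvature matrix of the form and the gap function of the family by

$$W(\theta)=\frac1n\sum_{j=1}^n\kappa(\alpha_j^{*\top}\theta-b_j^*)\,\alpha_j^*\alpha_j^{*\top},\qquad
g(P)=\min_{\Sigma\in\mathcal S}\{\operatorname{tr}(\Sigma P)-\log\det(\Sigma P)-K\}.$$

For positive definite $P$ we have $g(P)\ge0$, with equality exactly when $P^{-1}\in\mathcal S$. For invertible $H$ and $\theta\sim N(0,I_K)$, put

$$\begin{aligned}
D(H)&=\operatorname{tr}\{(HH^\top)^{-1}\}+\log\det(HH^\top)-K,\\
\Psi(H)&=D(H)+E\,g\{H^\top W(\theta)H\}.
\end{aligned}\tag{4}$$

The function $D$ is nonnegative, vanishes exactly at the orthogonal matrices, and has compact sublevel sets. The set $\mathcal M$ of minimizers of $\Psi$ is therefore nonempty and compact.

**Theorem 1.** *Assume (A1) and (A2), and let $\mathcal S$ be any covariance family. There are random invertible matrices $\hat H$ such that the $\mathcal S$-estimator satisfies, in probability,*

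$$\max_j\big(\|\hat\alpha_j-\hat H^\top\alpha_j^*\|+|\hat b_j-b_j^*|\big)\to0,\qquad \operatorname{dist}(\hat H,\mathcal M)\to0, \tag{5}$$

*and*

$$\frac1{NJ}E_{\Theta\sim\hat q}\|\Theta\hat A^\top-\Theta^*A^{*\top}\|_F^2\to0. \tag{6}$$

*In particular, it is consistent if every matrix in $\mathcal M$ is orthogonal, and strongly inconsistent if none is.*

**Remark 1.** Replacing $A$ by $AH$ and $\mu_i$ by $H^{-1}\mu_i$ leaves all $NJ$ fitted logits unchanged. The choice of $H$ is thus decided by the population distribution, through $D$, and by the covariance restriction, through $g$. Both contribute order one per examinee, so adding items does not change their balance.

**Remark 2.** Statement (6) shows that the qualitative conclusion of Theorem 1 of Cho et al. (2021) holds for every family, including the inconsistent ones. Statement (5) also shows that the norm constraint in (3) is inactive with probability tending to one.

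### 3.2 Necessity of Full Covariances

**Theorem 2.** *Under (A1) and (A2), the estimator with the full family is consistent for every form. For every other covariance family $\mathcal S$, there is a form for which the $\mathcal S$-estimator is strongly inconsistent.*

**Remark 3.** No convexity, smoothness or algebraic structure is required of $\mathcal S$. The theorem covers every nonempty pattern of off-diagonal zeros in $\Sigma_i$, in $\Sigma_i^{-1}$ or in the Cholesky factor. It covers the closure of the diagonal-plus-rank-$r$ matrices when $2r+1<K$. It even covers a family that omits only an arbitrarily narrow open cone.

**Remark 4.** The form in Theorem 2 depends on $\mathcal S$ and on the bound, but not on $N$ or $J$. Its existence is proved by contradiction, using forms that may be long and contain very steep items. For diagonal covariances, ordinary tests already suffice, as we show next.

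### 3.3 Diagonal Covariances and Between-Item Tests

Let $R$ be a positive definite correlation matrix, and let $U=R^{1/2}$ have rows $u_k^\top$. A *between-item form* consists of $K$ nonempty subtests, and item $j$ of subtest $k$ has $\alpha_j^*=a_ju_k$ with $a_j>0$. The subtests measure the traits $u_k^\top\theta$, whose correlation matrix is $R$.

Let $\hat R_{kl}$ be the cosine of the angle between the sums of the $\hat\alpha_j$ over subtests $k$ and $l$. By (5), the fitted loadings have exact simple structure in the limit, and $\hat R$ is the factor correlation matrix obtained by rotating to it. Any consistent estimator has $\hat R\to R$. Define

$$F_k(t)=\frac1n\sum_{j\le n\text{ in subtest }k}a_j^2\,\kappa(a_jt-b_j^*),\qquad X_k=F_k(u_k^\top\theta),$$

and, for $k\ne l$ and $Z\sim N(0,1)$,

$$\nu_{kl}=E\{F_k(Z)\}\,E\{1/F_l(Z)\},\qquad \gamma_{kl}=\frac{\nu_{kl}+\nu_{lk}-2}{(1+\nu_{kl})(1+\nu_{lk})-4}.$$

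**Theorem 3.** *Assume (A1) and (A2), and let $\mathcal S$ be the diagonal family.*

*(a) Fix any subtests and any values of $a_j$ and $b_j^*$. Then $0<\gamma_{kl}<1$. For every $\varepsilon>0$ there is a $\delta>0$ such that $0<\|R-I\|<\delta$ implies*

$$P\Big(\max_{k\ne l}|\hat R_{kl}-\gamma_{kl}R_{kl}|\le\varepsilon\|R-I\|\Big)\to1.$$

*If subtests $k$ and $l$ have the same values of $(a_j,b_j^*)$, then $\gamma_{kl}=2/(3+\nu_{kl})<1/2$.*

*(b) Let $K=2$, let the two subtests have the same values of $(a_j,b_j^*)$, and let $\rho=R_{12}\neq0$. The estimator is strongly inconsistent whenever*

$$\log\frac1{1-\rho^2}<E\log\frac{(X_1+X_2)^2}{4X_1X_2}. \tag{7}$$

*(c) For every positive definite correlation matrix $R$ and every $\varepsilon>0$, there is a between-item form with trait correlations $R$ for which $P(\|\hat R-I\|<\varepsilon)\to1$.*

**Remark 5.** By part (a), every between-item test shrinks small correlations by a fixed proportion, however long the test is. With parallel subtests more than half of the correlation is lost, even if the items are nearly linear, although $\delta$ depends on the items. Part (b) gives an explicit criterion for correlations that need not be small. Part (c) shows that traits with correlation $0.99$ can be estimated as nearly uncorrelated.

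## 4 Estimation with the Trait Covariance Free

In an exploratory model, a free trait covariance $\Sigma_\theta$ adds no new response distributions. It does enlarge a restricted variational family. After the traits are standardized, freeing $\Sigma_\theta$ amounts to replacing the constraint $\Sigma_i\in\mathcal S$ in (3) by

$$\Sigma_i\in Q\mathcal SQ^\top\quad\text{for all }i, \tag{8}$$

where one invertible matrix $Q$ is optimized along with the other parameters. Indeed, the traits $Q^{-1}\theta_i$ have population covariance $\Sigma_\theta=(Q^\top Q)^{-1}$ and variational covariances in $\mathcal S$. We call any maximizer under (8) an *expanded $\mathcal S$-estimator*.

Redundant parameters are a familiar way to accelerate EM and variational algorithms (Liu, Rubin, & Wu, 1998; Qi & Jaakkola, 2007). Here the redundant parameter changes the limit of the estimator.

### 4.1 Algorithm Details

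Take the GVEM bound and work in the coordinates where $\Sigma_i=\operatorname{diag}(d_{i1},\dots,d_{iK})$. Write $\Omega=\Sigma_\theta^{-1}$, $w_{ij}=\kappa(\xi_{ij})$ and $r_{ij}=Y_{ij}-\frac12-w_{ij}m_{ij}$, always at their current values. With the norm constraint omitted, exact coordinate ascent takes the following form.

**E-Step.** For each $i$ and $k$,

$$d_{ik}^{-1}\leftarrow\Omega_{kk}+\sum_jw_{ij}\alpha_{jk}^2,\qquad
\mu_{ik}\leftarrow\mu_{ik}+d_{ik}\Big\{\sum_jr_{ij}\alpha_{jk}-(\Omega\mu_i)_k\Big\}.$$

**M-Step.** For each $j$ and $k$,

$$\alpha_{jk}\leftarrow\alpha_{jk}+\frac{\sum_i(r_{ij}\mu_{ik}-w_{ij}d_{ik}\alpha_{jk})}{\sum_iw_{ij}(\mu_{ik}^2+d_{ik})},\qquad
b_j\leftarrow b_j-\frac{\sum_ir_{ij}}{\sum_iw_{ij}}.$$

Then set $\xi_{ij}^2\leftarrow m_{ij}^2+\sum_kd_{ik}\alpha_{jk}^2$ and $\Sigma_\theta\leftarrow N^{-1}\sum_i(\mu_i\mu_i^\top+\Sigma_i)$.

The reported loading matrix is $A\Sigma_\theta^{1/2}$. Since $K\le J\le N$, one sweep takes order $NJK$ operations.

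### 4.2 Theoretical Properties

**Theorem 4.** *Assume (A1) and (A2). For every covariance family and every form, the expanded $\mathcal S$-estimator is consistent, provided that the maximum defining it is attained. For the diagonal family the maximum is always attained.*

**Remark 6.** Theorems 3 and 4 make the objection of Cho et al. (2021) to mean-field approximation precise. Correlated traits can defeat diagonal covariances if one fixes $\Sigma_\theta=I_K$ and rotates afterwards. Under (A1) and (A2), they do not if $\Sigma_\theta$ is updated during estimation.

## 5 Discussions

With $\Sigma_\theta=I_K$, the full covariances in GVEM cannot be restricted to any smaller covariance family without losing consistency on some test. With $\Sigma_\theta$ free, diagonal covariances suffice. Thus two parameterizations of the same model, which give the same maximum likelihood fit, can have different variational limits even on arbitrarily long tests.

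Our results concern global maximizers, and we do not bound the number of sweeps or prove that coordinate ascent reaches such a maximizer. The parallel-form assumption costs nothing in the negative results, but it limits the scope of the positive ones. We have not treated growing $K$ or guessing parameters. Amortized and importance-weighted estimators, such as that of Urban and Bauer (2021), solve different optimization problems and are also not covered. It remains open whether Theorem 2 extends to bounds with a fixed number of importance samples.

## References

Bickel, P., Choi, D., Chang, X., & Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *The Annals of Statistics, 41*, 1922–1943.

Cho, A. E., Wang, C., Zhang, X., & Xu, G. (2021). Gaussian variational estimation for multidimensional item response theory. *British Journal of Mathematical and Statistical Psychology, 74*(S1), 52–85.

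Cui, C., & Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Hall, P., Ormerod, J. T., & Wand, M. P. (2011). Theory of Gaussian variational approximation for a Poisson mixed model. *Statistica Sinica, 21*, 369–389.

Ilin, A., & Valpola, H. (2005). On the effect of the form of the posterior approximation in variational learning of ICA models. *Neural Processing Letters, 22*, 183–204.

Jaakkola, T. S., & Jordan, M. I. (2000). Bayesian parameter estimation via variational methods. *Statistics and Computing, 10*, 25–37.

Kumar, A., & Poole, B. (2020). On implicit regularization in β-VAEs. *International Conference on Machine Learning*.

Liu, C., Rubin, D. B., & Wu, Y. N. (1998). Parameter expansion to accelerate EM: The PX-EM algorithm. *Biometrika, 85*, 755–770.

Lucas, J., Tucker, G., Grosse, R., & Norouzi, M. (2019). Don't blame the ELBO! A linear VAE perspective on posterior collapse. *Advances in Neural Information Processing Systems, 32*.

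Ma, C., Ouyang, J., Wang, C., & Xu, G. (2024). A note on improving variational estimation for multidimensional item response theory. *Psychometrika, 89*, 172–204.

Qi, Y., & Jaakkola, T. S. (2007). Parameter expanded variational Bayesian methods. *Advances in Neural Information Processing Systems, 19*.

Reizinger, P., Gresele, L., Brady, J., von Kügelgen, J., Zietlow, D., Schölkopf, B., Martius, G., Brendel, W., & Besserve, M. (2022). Embrace the gap: VAEs perform independent mechanism analysis. arXiv:2206.02416.

Rolínek, M., Zietlow, D., & Martius, G. (2019). Variational autoencoders pursue PCA directions (by accident). *Conference on Computer Vision and Pattern Recognition*.

Turner, R. E., & Sahani, M. (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian time series models*. Cambridge University Press.

Urban, C. J., & Bauer, D. J. (2021). A deep learning algorithm for high-dimensional exploratory item factor analysis. *Psychometrika, 86*, 1–29.

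Westling, T., & McCormick, T. H. (2019). Beyond prediction: A framework for inference with variational approximations in mixture models. *Journal of Computational and Graphical Statistics, 28*, 778–789.

Wu, M., Davis, R. L., Domingue, B. W., Piech, C., & Goodman, N. (2020). Variational item response theory: Fast, accurate, and expressive. *International Conference on Educational Data Mining*.

---

# Supplementary Material

## A Preliminaries

The positive constants $c$ and $C$ do not depend on $N$ or $J$ and may change from line to line.

**The variance term.** The GVEM curvature equals $\int_0^1\lambda''(tx)\,dt$. Hence both curvature functions are even, 1-Lipschitz and decreasing to zero in $|x|$, with $e^{-|x|}/4\le\kappa(x)\le1/4$. The derivative $2\,\partial_sV(m,s)$ equals $\kappa(\sqrt{m^2+s})$ for the GVEM bound and $E\kappa(m+\sqrt sZ)$ for the exact bound. Integrating in $s$ gives

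$$ce^{-|m|}\min(s,1)\le V(m,s)\le s/8,\qquad |2V(m,s)-s\kappa(x)|\le s(|m-x|+\sqrt s). \tag{S1}$$

The bounds on $\kappa$ also give

$$ce^{-C\|\theta\|}I\preceq W(\theta)\preceq CI. \tag{S2}$$

**The gap function.** Since $\mathcal S$ is a cone, a minimizer in the definition of $g(P)$ has $\operatorname{tr}(\Sigma P)=K$, and

$$g(P)=\min_{\Sigma\in\mathcal S}\big[K\log\{\operatorname{tr}(\Sigma P)/K\}-\log\det(\Sigma P)\big].$$

Let $d(P,P')$ be the least $t\ge 0$ with $e^{-t}P\preceq P'\preceq e^tP$. The last display shows that, for $a>0$ and invertible $H$,

$$g(aP)=g(P),\qquad |g(H^\top PH)-g(H^\top P'H)|\le2K\,d(P,P'). \tag{S3}$$

Thus $g$ is continuous, and $g\{H^\top W(\theta)H\}\le C(1+\|\theta\|)$ for $H$ in any compact set of invertible matrices. It follows that $\Psi$ is continuous and that the uniform law of large numbers applies on such sets.

## B Recovery up to an Affine Map

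Write $\theta_i$ for the true traits, $x_{ij}=\alpha_j^{*\top}\theta_i-b_j^*$ and $\hat V_{ij}=V(\hat m_{ij},\hat s_{ij})$. The notation $a\lesssim a'$ means $a\le e^{C\sqrt{\log J}}a'$. This factor absorbs powers of $\log J$ and is eventually smaller than every positive power of $J$.

**Lemma 1.** *Assume (A1) and (A2). With probability tending to one, every $\mathcal S$-estimator and every expanded $\mathcal S$-estimator has the following property. There are an invertible matrix $\hat H$ and a vector $\hat\tau$ such that*

$$\tilde\mu_i=\hat H\hat\mu_i+\hat\tau,\quad \tilde\Sigma_i=\hat H\hat\Sigma_i\hat H^\top,\quad \tilde\alpha_j=\hat H^{-\top}\hat\alpha_j,\quad \tilde b_j=\hat b_j+\tilde\alpha_j^\top\hat\tau$$

*satisfy, uniformly in $i$ and $j$,*

$$\|(\tilde\alpha_j,\tilde b_j)-(\alpha_j^*,b_j^*)\|\lesssim J^{-1/4},\qquad \|\tilde\mu_i-\theta_i\|\lesssim J^{-1/8},\qquad \|\tilde\Sigma_i\|\lesssim J^{-1/4}.$$

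This change of coordinates preserves $\hat m_{ij}$ and $\hat s_{ij}$.

*Proof.* **Step 1: an event of high probability.** With probability tending to one, $\max_i\|\theta_i\|\le C\sqrt{\log J}$, and the sample mean and covariance of the $\theta_i$ are $o(1)$ and $I+o(1)$. We condition on such traits. Define the concave functions

$$f_j(u)=\frac1N\sum_i\ell\{Y_{ij},x_{ij}+u^\top(\theta_i,-1)\},\qquad f^i(u)=\frac1J\sum_j\ell(Y_{ij},x_{ij}+u^\top\alpha_j^*).$$

By Hoeffding's inequality and a union bound, with probability tending to one all of their gradients at zero have norm $\lesssim J^{-1/2}$. On the unit ball the logits are at most $C\sqrt{\log J}$ in size, so the negative Hessians are at least $\beta I$ for some $\beta\gtrsim1$. By concavity, each such function $f$ satisfies

$$f(u)-f(0)\le\|\nabla f(0)\|\,\|u\|-\tfrac\beta2\min(\|u\|^2,\|u\|).$$

Consequently, for fixed $a\in(0,1/2]$, $z\ge0$ and $0\le\delta\lesssim J^{-a}$,

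$$f(u)-f(0)\ge z-\delta(1+\|u\|)\quad\Longrightarrow\quad \|u\|^2+z\lesssim J^{-a}. \tag{S4}$$

Indeed, the two inequalities exclude $\|u\|>1$ for large $J$, and then give $z+\beta\|u\|^2/2\lesssim J^{-a}$.

Let $h^2(m,x)=\sum_{y=0}^1(e^{\ell(y,m)/2}-e^{\ell(y,x)/2})^2$. For fixed $m$,

$$E\exp[\{\ell(Y_{ij},m)-\ell(Y_{ij},x_{ij})\}/2]=1-h^2(m,x_{ij})/2.$$

So for a fixed array $(m_{ij})$, Markov's inequality shows that

$$\sum_{i,j}\{\ell(Y_{ij},m_{ij})-\ell(Y_{ij},x_{ij})+h^2(m_{ij},x_{ij})\} \tag{S5}$$

exceeds $2t$ with probability at most $e^{-t}$.

On the set where $\|(\alpha_j,b_j)\|\le\log J$ and $\|\mu_i\|\le NJ$, the sum (S5) is Lipschitz in its $NK+J(K+1)$ parameters, with a constant polynomial in $J$. A net with $\exp(CN\log J)$ points therefore approximates it within one. By a union bound, with probability tending to one, (S5) is at most $CN\log J$ on the whole set. The rest of the proof is deterministic.

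**Step 2: a basic inequality.** Fix $S_0\in\mathcal S$. The true items, with $\mu_i=\theta_i$ and $\Sigma_i=S_0/J$, are feasible for large $J$. By (S1),

$$\max\mathcal L\ge\sum_{i,j}\ell(Y_{ij},x_{ij})-CN\log J\ge-CNJ\sqrt{\log J}.$$

Since $\mathcal L\le-\|\mu_i\|^2/2$, we have $\|\hat\mu_i\|\le NJ$. The bound on (S5) therefore applies to the maximizer and gives

$$\sum_{i,j}\{h^2(\hat m_{ij},x_{ij})+\hat V_{ij}\}+\sum_i\widehat{KL}_i\le CN\log J. \tag{S6}$$

In particular, $N^{-1}\sum_i\|\hat\mu_i\|^2\lesssim1$, and some examinee $i_0$ has $\widehat{KL}_{i_0}\le C\log J$.

We have $h^2(m,x_{ij})\ge\{\sigma(m)-\sigma(x_{ij})\}^2/4\gtrsim\min\{(m-x_{ij})^2,1\}$. Each item $j$ has $J/n$ copies, so by (S6) one of them, say $j'$, satisfies

$$\frac1N\sum_i\big[\min\{(\hat m_{ij'}-x_{ij})^2,1\}+\hat V_{ij'}\big]\lesssim J^{-1}.$$

Also $N^{-1}\sum_i(\hat m_{ij'}-x_{ij})^2\lesssim1$, by (3). Using $|t|\le(1+|t|)\min(|t|,1)$ and the Cauchy–Schwarz inequality, we obtain

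$$\frac1N\sum_i\big(|\hat m_{ij'}-x_{ij}|+\hat V_{ij'}\big)\lesssim J^{-1/2}. \tag{S7}$$

**Step 3: alignment.** Number the items so that $\alpha_1^*,\dots,\alpha_K^*$ form a basis. Define $\hat H$ and $\hat\tau$ by

$$\hat H^\top\alpha_j^*=\hat\alpha_{j'},\qquad \alpha_j^{*\top}\hat\tau=b_j^*-\hat b_{j'},\qquad j\le K.$$

Then $\|\hat H\|+\|\hat\tau\|\lesssim1$, and $\alpha_j^{*\top}(\tilde\mu_i-\theta_i)=\hat m_{ij'}-x_{ij}$ for $j\le K$. By (S7),

$$\frac1N\sum_i\|\tilde\mu_i-\theta_i\|\lesssim J^{-1/2}. \tag{S8}$$

With $\bar\theta$ the sample mean of the traits, it follows that

$$\hat H\,\frac1N\sum_i\hat\mu_i(\theta_i-\bar\theta)^\top=\frac1N\sum_i\tilde\mu_i(\theta_i-\bar\theta)^\top=I+o(1).$$

The matrix multiplying $\hat H$ has norm $\lesssim1$. So $\hat H$ is invertible and $\|\hat H^{-1}\|\lesssim1$.

**Step 4: items.** Replacing the parameters of item $j$ by those of $j'$ cannot increase $\mathcal L$. Since $V\ge0$ and $\ell$ is 1-Lipschitz in the logit, (S7) gives

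$$\frac1N\sum_i\ell(Y_{ij},\hat m_{ij})\ge f_j(0)-\delta,\qquad\delta\lesssim J^{-1/2}.$$

Put $u=(\tilde\alpha_j-\alpha_j^*,\tilde b_j-b_j^*)$. The left side is at most $f_j(u)+\|\tilde\alpha_j\|N^{-1}\sum_i\|\tilde\mu_i-\theta_i\|$. Now (S8) and (S4) give $\|u\|\lesssim J^{-1/4}$.

**Step 5: examinees.** Replace $(\hat\mu_i,\hat\Sigma_i)$ by $(\hat H^{-1}(\theta_i-\hat\tau),\hat\Sigma_{i_0}/J)$. This is feasible under either (3) or (8). The new values of $KL_i$ and $\sum_jV(m_{ij},s_{ij})$ are $\lesssim1$. By Step 4, the new mean logits differ from $x_{ij}$ by $\lesssim J^{-1/4}$. Optimality therefore gives

$$\frac1J\sum_j\{\ell(Y_{ij},\hat m_{ij})-\hat V_{ij}\}\ge f^i(0)-\delta,\qquad\delta\lesssim J^{-1/4}.$$

With $u=\tilde\mu_i-\theta_i$, Step 4 also gives $|\hat m_{ij}-x_{ij}-u^\top\alpha_j^*|\lesssim J^{-1/4}(1+\|u\|)$. By (S4),

$$\|u\|^2+J^{-1}\sum_j\hat V_{ij}\lesssim J^{-1/4}.$$

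In particular $|\hat m_{ij}-x_{ij}|\lesssim J^{-1/8}$. By the lower bound in (S1), each of the first $K$ items has a copy $j$ with $\tilde\alpha_j^\top\tilde\Sigma_i\tilde\alpha_j\lesssim J^{-1/4}$. These $K$ vectors $\tilde\alpha_j$ are within $o(1)$ of a fixed basis, so $\|\tilde\Sigma_i\|\lesssim J^{-1/4}$. ∎

## C Proofs of Theorems 1 and 4

We compare the estimator with its own affine transforms, so that the terms $\ell(Y_{ij},m_{ij})$ cancel exactly. Hold $\tilde\alpha_j$, $\tilde b_j$ and $\tilde\mu_i$ fixed. For an invertible $H$, a vector $\tau$ and positive definite $S_1,\dots,S_N$, set

$$\alpha_j=H^\top\tilde\alpha_j,\quad b_j=\tilde b_j-\tilde\alpha_j^\top\tau,\quad \mu_i=H^{-1}(\tilde\mu_i-\tau),\quad \Sigma_i=H^{-1}S_iH^{-\top}.$$

The estimator corresponds to $(\hat H,\hat\tau,\tilde\Sigma)$. Write $W_i=W(\theta_i)$, $\bar\mu=N^{-1}\sum_i\tilde\mu_i=o(1)$, and

$$M=\frac1N\sum_i\{(\tilde\mu_i-\bar\mu)(\tilde\mu_i-\bar\mu)^\top+S_i\}.$$

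Up to an additive term that does not depend on $(H,\tau,S)$, the quantity $-2\mathcal L/N$ equals

$$\begin{aligned}
\Phi={}&\frac1N\sum_i\Big\{2\sum_jV(\hat m_{ij},\tilde\alpha_j^\top S_i\tilde\alpha_j)-\log\det(JS_iW_i)-K\Big\}\\
&+\operatorname{tr}\{(HH^\top)^{-1}M\}+\log\det(HH^\top)-K+\|H^{-1}(\bar\mu-\tau)\|^2.
\end{aligned}\tag{S9}$$

Suppose that $\max_i\|S_i\|\lesssim J^{-1/4}$. Then $M=I+o(1)$. By (S1) and Lemma 1, $2\sum_jV$ differs from $J\operatorname{tr}(S_iW_i)$ by $\lesssim J^{7/8}\operatorname{tr}S_i$. By (S2), the smallest eigenvalue of $W_i$ is $\gtrsim1$. Hence, with $P_i=JH^\top W_iH$ and uniformly in $i$,

$$2\sum_jV(\hat m_{ij},\tilde\alpha_j^\top S_i\tilde\alpha_j)=\{1+o(1)\}\operatorname{tr}(\Sigma_iP_i),\qquad \det(JS_iW_i)=\det(\Sigma_iP_i). \tag{S10}$$

*Proof of Theorem 1.* Let $G_N(H)=N^{-1}\sum_ig(H^\top W_iH)$. For $\Sigma\in\mathcal S$ and $0<\epsilon<1$, the definition of $g$ applied to $(1-\epsilon)\Sigma$ gives

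$$(1-\epsilon)\operatorname{tr}(\Sigma P)-\log\det(\Sigma P)-K\ge g(P)+K\log(1-\epsilon).$$

So by (S10), the value of $\Phi$ at the estimator is at least

$$G_N(\hat H)+\{1-o(1)\}\operatorname{tr}\{(\hat H\hat H^\top)^{-1}\}+\log\det(\hat H\hat H^\top)-K+\|\hat H^{-1}(\bar\mu-\hat\tau)\|^2-o(1). \tag{S11}$$

For a competitor, fix $H\in\mathcal M$, take $\tau=\bar\mu$, and let $\Sigma_i\in\mathcal S$ attain $g(P_i)$. Then $\operatorname{tr}(\Sigma_iP_i)=K$, so $\|S_i\|\lesssim J^{-1}$ and (S10) applies. The item parameters are bounded, hence feasible. The competitor has

$$\Phi=G_N(H)+D(H)+o(1)=\min\Psi+o_p(1).$$

Thus (S11) is at most $\min\Psi+o_p(1)$. Since $G_N\ge0$, this confines $\hat H$, with probability tending to one, to a fixed compact set of invertible matrices. The uniform law of large numbers then gives

$$\Psi(\hat H)+\|\hat H^{-1}(\bar\mu-\hat\tau)\|^2\le\min\Psi+o_p(1).$$

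Hence $\operatorname{dist}(\hat H,\mathcal M)\to0$ and $\hat\tau\to0$, and (5) follows from Lemma 1.

Under $\hat q_i$, the variable $\hat\alpha_j^\top\theta$ has mean $\tilde\alpha_j^\top(\tilde\mu_i-\hat\tau)$ and variance $\tilde\alpha_j^\top\tilde\Sigma_i\tilde\alpha_j$. So Lemma 1 also gives (6). The last assertion holds because $\mathcal M$ is compact and $J^{-1}A^{*\top}A^*$ is a fixed positive definite matrix. ∎

*Proof of Theorem 4.* Keep $S_i=\tilde\Sigma_i$. For every invertible $H$, the resulting covariances satisfy (8) with $Q=H^{-1}\hat H\hat Q$, and the first line of (S9) does not depend on $(H,\tau)$. The second line is minimized exactly when $\tau=\bar\mu$ and $HH^\top=M$. Such a point has bounded item parameters and is feasible. The estimator must therefore satisfy $\hat\tau=\bar\mu=o(1)$ and $\hat H\hat H^\top=M=I+o(1)$. Consistency follows from Lemma 1 and the polar decomposition of $\hat H$.

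For the diagonal family, (8) holds for some $Q$ exactly when the matrices $\Sigma_1^{-1/2}\Sigma_i\Sigma_1^{-1/2}$ commute. This is a closed condition, so the maximum is attained by the compactness argument of Section 2. ∎

## D Proof of Theorem 2

Call a random matrix a *switching matrix* if it has the form

$$W^\circ=\sum_{k=1}^Kv_kv_k^\top+\sum_{l=1}^L\zeta_lu_lu_l^\top.$$

Here $L\ge0$, the $v_k$ form a basis, the $u_l$ are arbitrary nonzero vectors, and the $\zeta_l$ are independent Bernoulli variables with means $p_l\in(0,1)$. If $W^\circ$ is a switching matrix, then so is $H^\top W^\circ H$ for every invertible $H$.

**Lemma 2.** *For every switching matrix $W^\circ$, there is a sequence of forms along which $Eg\{H^\top W(\theta)H\}\to Eg(H^\top W^\circ H)$, uniformly on compact sets of invertible matrices. Every discrimination in these forms is a positive multiple of some $v_k$ or $u_l$.*

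*Proof.* We first approximate the switches by functions of $\theta$. For $\omega\ge1$, let $E_l$ be the set of $t\in[-\omega,\omega]$ for which the fractional part of $\omega^lt$ is less than $p_l$. For a nonzero integer vector $(k_1,\dots,k_L)$,

$$E\exp\Big(2\pi\mathrm i\sum_lk_l\omega^lu_l^\top\theta\Big)=\exp\Big(-2\pi^2\Big\|\sum_lk_l\omega^lu_l\Big\|^2\Big)\to0\qquad(\omega\to\infty).$$

So the fractional parts of the $\omega^lu_l^\top\theta$ converge jointly to independent uniform variables. The indicators $1_{E_l}(u_l^\top\theta)$ therefore converge jointly in law to the $\zeta_l$. They take finitely many values, so it suffices to approximate, for fixed $\omega$, the matrix

$$W^\omega(\theta)=\sum_kv_kv_k^\top+\sum_l1_{E_l}(u_l^\top\theta)u_lu_l^\top.$$

Let $\Gamma(r)=\int_{-r}^r\kappa$. As $r\to\infty$, we have $\Gamma(r)\sim\log r$ for the GVEM bound and $\Gamma(r)\to1$ for the exact bound. In both cases $\Gamma(ar)/\Gamma(r)\to1$ for every $a>0$. For positive integers $r$, put

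$$f_{l,r}(t)=\frac1{\Gamma(r)}\int_{E_l}r\,\kappa\{r(t-y)\}\,dy.$$

Since $\kappa$ decreases in $|x|$, we have $0\le f_{l,r}\le\Gamma(r\omega)/\Gamma(r)\le\omega$.

Let $t$ be at distance $\delta>0$ from the boundary of $E_l$, which is a finite set. If $t\in E_l$, then $f_{l,r}(t)$ lies between $\Gamma(r\delta)/\Gamma(r)$ and $\Gamma(r\omega)/\Gamma(r)$. Otherwise it is at most $\{\Gamma(r|t|+r\omega)-\Gamma(r\delta)\}/\Gamma(r)$. Hence $f_{l,r}\to1_{E_l}$ almost everywhere.

Since $\kappa$ is bounded and Lipschitz, we may replace the integral defining $f_{l,r}$ by a finite sum of functions $\kappa\{r(t-y)\}$ with positive rational coefficients, with uniform error at most $1/r$. Then

$$W_r(\theta)=\sum_k4\kappa(v_k^\top\theta/r)v_kv_k^\top+\sum_lf_{l,r}(u_l^\top\theta)u_lu_l^\top$$

is a positive rational combination of matrices $\kappa(\alpha^\top\theta-b)\alpha\alpha^\top$, with $(\alpha,b)$ equal to $(v_k/r,0)$ or $(ru_l,ry)$. Repeating these items in the corresponding proportions gives a form whose curvature matrix is a constant multiple of $W_r$.

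Finally, $W_r\to W^\omega$ almost surely, and $W_r$ satisfies (S2) with constants free of $r$. By dominated convergence, $E\,d(W_r,W^\omega)\to0$. The lemma follows from (S3). ∎

*Proof of Theorem 2.* For the full family, $g=0$ and $\Psi=D$, so Theorem 1 gives consistency.

Now suppose that the $\mathcal S$-estimator is not strongly inconsistent for any form. We show that $\mathcal S$ is the full family. By Theorem 1, $\Psi$ has an orthogonal minimizer for every form. By Lemma 2, every switching matrix and every invertible $T$ then satisfy

$$\min_OEg(O^\top W^\circ O)\le D(T)+Eg(T^\top W^\circ T). \tag{S12}$$

**Step 1: the term $D$ can be removed.** Fix a switching matrix and define

$$\varphi(H)=\min_OEg(O^\top H^\top W^\circ HO).$$

Apply (S12) to the switching matrix $H^\top W^\circ H$. Since $D(TO)=D(T)$, this gives $\varphi(H)\le D(T)+\varphi(HT)$. For a symmetric matrix $B$, use this inequality $k$ times with $T=e^{B/k}$ to obtain

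$$\varphi(H)\le kD(e^{B/k})+\varphi(He^B).$$

We have $D(e^{B/k})=\operatorname{tr}(e^{-2B/k}+2B/k-I)\le C/k^2$, so $\varphi(H)\le\varphi(He^B)$. By the polar decomposition, every invertible matrix has the form $He^BO$, and $\varphi(He^BO)=\varphi(He^B)$. Since $H$ was arbitrary, *$\varphi$ is constant.*

Taking $W^\circ=I$ gives $g(I)=\inf_Hg(H^\top H)=0$, because $\mathcal S$ is nonempty.

**Step 2: fitting one more matrix at a time.** Say that $H$ *fits* $P$ if $g(H^\top PH)=0$. Fix the vectors $v_k$ and $u_l$. For an integer $t=\sum_{l=1}^Lt_l2^{l-1}$ with digits $t_l\in\{0,1\}$, let

$$P_t=\sum_kv_kv_k^\top+\sum_lt_lu_lu_l^\top.$$

We prove the following by induction on $t<2^L$:

$$\text{for every invertible }H,\text{ some }HO\text{ fits all of }P_0,\dots,P_t. \tag{S13}$$

The statement is vacuous for $t=-1$. Assume it for $t-1$ and apply it with $H=P_t^{-1/2}$. This gives a matrix $H_1=P_t^{-1/2}O$ that fits $P_0,\dots,P_{t-1}$. It also fits $P_t$, because $H_1^\top P_tH_1=I$ and $g(I)=0$.

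Now choose $p_l=\epsilon^{2^{l-1}}$. The probability that $(\zeta_l)$ is the digit vector of an integer $r$ is $\epsilon^r\{1+o(1)\}$ as $\epsilon\to0$. Hence $\varphi(H_1)\le C\epsilon^{t+1}$, with $C$ free of $\epsilon$. By Step 1, the same bound holds for $\varphi(H)$ at every invertible $H$. So for small $\epsilon$ there is an orthogonal $O_\epsilon$ with

$$\sum_{r=0}^t\epsilon^r\,g(O_\epsilon^\top H^\top P_rHO_\epsilon)\le C\epsilon^{t+1}.$$

Each value of $g$ in this sum is at most $C\epsilon$. If $O$ is a limit point of $O_\epsilon$ as $\epsilon\to0$, then $HO$ fits $P_0,\dots,P_t$. This proves (S13).

**Step 3: every matrix is fitted.** Any finite collection $Q_1,\dots,Q_q$ of positive definite matrices occurs among the $P_t$ for suitable vectors. To see this, take $\sum_kv_kv_k^\top=\delta I$ with $\delta$ below all their eigenvalues. Then write each $Q_r-\delta I$ as a sum of $K$ matrices $u_lu_l^\top$.

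Let $Q_1,Q_2,\dots$ be dense among the positive definite matrices. By (S13) with $H=I$, for each $q$ some orthogonal matrix fits $Q_1,\dots,Q_q$. A limit point $O$ of these matrices fits every $Q_r$. The matrices $O^\top Q_rO$ are dense and $g$ is continuous, so $g=0$ everywhere. Therefore $\mathcal S$ is the full family. ∎

## E Proof of Theorem 3

For the diagonal family, $g(P)=\sum_k\log P_{kk}-\log\det P$. For a between-item form, $W=U^\top XU$ with $X=\operatorname{diag}(X_1,\dots,X_K)$. In terms of $\Lambda=UH$, formula (4) becomes

$$\Psi=\operatorname{tr}(\Lambda^{-1}R\Lambda^{-\top})+\sum_kE\log\Big(\sum_l\frac{X_l}{X_k}\Lambda_{lk}^2\Big)-\log\det R-K. \tag{S14}$$

By Theorem 1, $\hat R$ approaches the set of correlation matrices of $\Lambda\Lambda^\top$, where $\Lambda$ minimizes (S14). The value at $\Lambda=I$ is $-\log\det R$, so every minimizer satisfies

$$D(U^{-1}\Lambda)+Eg(\Lambda^\top X\Lambda)\le-\log\det R. \tag{S15}$$

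For fixed $a_j$ and $b_j^*$, the ratios $X_l/X_k$ are at most $e^{C(1+\|\theta\|)}$, uniformly in $R$. Hence $\Psi$ and its first two derivatives in $\Lambda$ are jointly continuous in $(\Lambda,R)$.

**Part (a).** Each $F_k$ is positive, continuous and tends to zero at infinity, so $F_k(Z)$ is not constant. Jensen's inequality gives $\nu_{kl}\nu_{lk}>1$, and hence $\nu_{kl}+\nu_{lk}>2$. The denominator of $\gamma_{kl}$ exceeds its numerator by $\nu_{kl}\nu_{lk}-1$, so $0<\gamma_{kl}<1$. If $F_k=F_l$, then $\nu_{kl}=\nu_{lk}>1$ and the ratio reduces to $2/(3+\nu_{kl})$.

Let $R=I$. By (S15), a minimizer is orthogonal and satisfies $\sum_lX_l\Lambda_{lk}\Lambda_{lk'}=0$ almost surely for $k\ne k'$. The $X_l$ are independent and nonconstant, so taking variances gives $\Lambda_{lk}\Lambda_{lk'}=0$ for every $l$. Thus $\Lambda$ is a signed permutation matrix.

By (S15) and continuity, the minimizers approach the signed permutations as $R\to I$. Permuting columns or changing their signs affects neither $\Psi$ nor $\Lambda\Lambda^\top$. We may therefore write $\Lambda=I+\Delta$ with $\Delta\to0$.

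For every $R$, the gradient of (S14) at $\Delta=0$ is $-2(R-I)$. At $R=I$, the quadratic part of the trace term is $\|\Delta\|_F^2+2\operatorname{tr}(\Delta^2)$. The quadratic part of the logarithmic terms is $-\sum_k\Delta_{kk}^2+\sum_{k\ne l}\nu_{kl}\Delta_{kl}^2$. Their sum is

$$2\sum_k\Delta_{kk}^2+\sum_{k<l}\{(1+\nu_{kl})\Delta_{kl}^2+(1+\nu_{lk})\Delta_{lk}^2+4\Delta_{kl}\Delta_{lk}\}.$$

This form is positive definite, because $(1+\nu_{kl})(1+\nu_{lk})>4$. The stationarity equations and the continuity of the Hessian therefore give $\|\Delta\|\le C\|R-I\|$ and

$$(1+\nu_{kl})\Delta_{kl}+2\Delta_{lk}=R_{kl}+o(\|R-I\|),\qquad k\ne l.$$

Solving each pair of equations yields $\Delta_{kl}+\Delta_{lk}=\gamma_{kl}R_{kl}+o(\|R-I\|)$. The $(k,l)$ correlation of $\Lambda\Lambda^\top$ differs from $\Delta_{kl}+\Delta_{lk}$ by at most $C\|\Delta\|^2$, which proves (a).

**Part (b).** Suppose that $\mathcal M$ contains an orthogonal matrix, so that some minimizer has $\Lambda\Lambda^\top=R$. The gradient of $D$ vanishes there, and hence so does that of $Eg(\Lambda^\top X\Lambda)$:

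$$E\frac{X_l\Lambda_{lk}}{X_1\Lambda_{1k}^2+X_2\Lambda_{2k}^2}=(\Lambda^{-1})_{kl},\qquad k,l\in\{1,2\}. \tag{S16}$$

If one entry of $\Lambda$ were zero, (S16) would force the diagonally opposite entry to be zero, giving $\rho=0$. So all entries are nonzero. Put

$$y_1=\log(\Lambda_{11}^2/\Lambda_{21}^2),\qquad y_2=\log(\Lambda_{22}^2/\Lambda_{12}^2),\qquad T=\log(X_1/X_2).$$

The variable $T$ is symmetric, and by (7) it is not almost surely zero. Multiplying the diagonal equations in (S16) by $\Lambda_{kk}$ gives

$$E\sigma(y_1+T)=E\sigma(y_2+T)=\frac{\Lambda_{11}\Lambda_{22}}{\Lambda_{11}\Lambda_{22}-\Lambda_{12}\Lambda_{21}}.$$

Thus $y_1=y_2=y$, say. The common value lies in $(0,1)$, so $\Lambda_{11}\Lambda_{22}$ and $\Lambda_{12}\Lambda_{21}$ have opposite signs, and the right side equals $\sigma(y)$. Now

$$\sigma(y+t)+\sigma(y-t)-1=\frac{\sinh y}{\cosh y+\cosh t},$$

so $E\sigma(y+T)=\sigma(y)$ forces $y=0$. Substituting shows that $Eg(\Lambda^\top X\Lambda)$ equals the right side of (7). This contradicts (S15), and Theorem 1 gives strong inconsistency.

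**Part (c).** Apply Lemma 2 with $L=K$, with the $u_k$ of Section 3.3, and with $v_k=\sqrt\delta\,u_k$ and $p_k=1/2$. The switching matrix is $U^\top X^\delta U$, where $X^\delta=\operatorname{diag}(\delta+\zeta_k)$. The approximating forms are between-item forms with correlation matrix $R$.

For each $\delta$, choose such a form with approximation error at most one on the compact set $\{H:D(H)\le-\log\det R\}$. By (S15), every minimizer $\Lambda_\delta$ for this form has $U^{-1}\Lambda_\delta$ in that set, and

$$Eg(\Lambda_\delta^\top X^\delta\Lambda_\delta)\le1-\log\det R. \tag{S17}$$

Let $\Lambda_\delta\to\Lambda_0$ along a sequence $\delta\to0$. The limit is invertible. Suppose that row $l$ of $\Lambda_0$ has two nonzero entries. With probability $2^{-K}$, $\zeta_l$ is the only switch equal to one. On that event, $P=\Lambda_\delta^\top X^\delta\Lambda_\delta$ satisfies

$$\prod_kP_{kk}\ge c\,\delta^{K-2},\qquad \det P\le C\delta^{K-1}.$$

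The left side of (S17) is then at least $2^{-K}\log(c/\delta)$, which is a contradiction for small $\delta$.

So each row of $\Lambda_0$ has exactly one nonzero entry, and invertibility makes $\Lambda_0\Lambda_0^\top$ diagonal. For small enough $\delta$, the correlation matrix of $\Lambda_\delta\Lambda_\delta^\top$ is therefore within $\varepsilon/2$ of $I$ for every minimizer. Theorem 1 completes the proof. ∎
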